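# A Fourth-Root Barrier for Merit-Function Neural Networks That Track Time-Varying SOCCVI Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how accurately a gradient neural network with gain $\rho$ can follow a second-order cone constrained variational inequality (SOCCVI) whose load moves. The problems considered are strongly convex quadratic programs in standard form that are feasible for every load, as in grasping-force optimization. Let the load oscillate across a point where strict complementarity holds and nondegeneracy fails by one dimension. Then every network whose merit function is $C^4$ near that Karush–Kuhn–Tucker (KKT) point has peak KKT residual at least $c\rho^{-1/4}$. The smoothed Fischer–Burmeister network attains this order for oscillations of small amplitude, and another explicit network has steady-state residual $O(\rho^{-1/4})$ for all bounded Lipschitz loads. If the multiplier is nonunique only in cones where the solution vanishes, the peak residual of the metric projector network of Sun, Fu, Alcantara, and Chen exceeds a positive constant at every gain and from every initial state. This happens, for a suitable sinusoidal load, on the robotic hand those authors used as a test.**

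***Index Terms*— Lower bound, merit function, metric projector, neural network, second-order cone (SOC), tracking error.**

## I. Introduction

Real-time tasks in robotics and control lead to variational inequalities whose data change while they are being solved. A solver must then keep up with a moving solution.

We study the following SOCCVI: given a *load* $w\in\mathbb R^l$, find $x\in\mathcal K$ with $Ax=w$ such that

$$\langle\nabla f(x),x'-x\rangle\ge0\quad\text{for all }x'\in\mathcal K\text{ with }Ax'=w.\tag{1}$$

Here $\mathcal K=\mathcal K^{m_1}\times\cdots\times\mathcal K^{m_p}\subset\mathbb R^n$ is a product of SOCs. Throughout, $f$ is quadratic with Hessian $Q\succeq\alpha I$, $\alpha>0$, and $A\mathcal K=\mathbb R^l$. In grasping, $x$ collects the contact forces, $w$ is the wrench to be produced, and $A\mathcal K=\mathbb R^l$ is force closure.

The usual design takes a nonnegative merit function $\Psi$ that vanishes at KKT points and runs

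$$\dot z(t)=-\rho\nabla_z\Psi(z(t),w(t)).\tag{2}$$

The merit function comes from the smoothed Fischer–Burmeister (FB) function in [2], and from two discrete-type complementarity functions in [3]. Sun, Fu, Alcantara, and Chen [1] use the smoothed metric projector, that is, the smoothed natural residual (NR). For fixed data, they obtain exponential stability under second-order sufficiency, strict complementarity, and nondegeneracy. Their simulations favor the NR network, and they apply it to a three-fingered hand from [4] with a moving load.

Tracking bounds are available for other continuous-time models when the target moves in a Lipschitz manner [5], [6], and for regularized primal–dual flows [7], [8]. In particular, [7] assumes a Lipschitz KKT trajectory and leaves discontinuous ones aside. Yet multiplier jumps occur in generic one-parameter problems [9], and path-following methods need a separate step to handle them [10].

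Two recent negative results are related to ours. Kang and Yang [11] show that a collapsing solution set creates slow regions for averaged iterations on static conic programs. Liu *et al.* [12] prove a gain-independent error for regularized zeroing networks on periodic linear equations, caused by drift in a moving null space. We know of no earlier tracking bound for merit-function networks at a multiplier jump.

We examine the mildest failure of the hypotheses in [1], where nondegeneracy is deficient by one dimension and the other conditions hold. Such a load is called a *switching load*. Our results are as follows.

1) If the load oscillates transversally across a switching load, every merit function that is $C^4$ near the strictly complementary KKT point gives a peak residual of at least $c\rho^{-1/4}$ (Theorem 2).
2) If, in addition, the multiplier is nonunique only in cones where the solution vanishes, the peak residual of the smoothed NR network does not tend to zero as $\rho\to\infty$ (Theorem 1).
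3) The exponent $1/4$ is sharp. The smoothed FB network achieves it for Lipschitz loads near nondegenerate or switching loads, and for all bounded Lipschitz loads when $\mathcal K$ is polyhedral (Theorem 3). Another explicit merit function achieves it for every $\mathcal K$ and all bounded Lipschitz loads (Theorem 4).

Section II describes switching loads. Section III introduces the models and treats the NR network. Section IV proves the barrier and its sharpness, and Section V applies the results to the hand in [1].

## II. Preliminaries

The letters $c$ and $C$ denote positive constants independent of $\rho$, and $\asymp$ means equality up to such factors. Gradients are taken with respect to the state $z$.

On one block, the Jordan product is $x\circ y=(\langle x,y\rangle,\,x_0\bar y+y_0\bar x)$, with identity $e$. We write $M_xy=x\circ y$. The spectral decomposition is $\omega=\omega_1c_1+\omega_2c_2$, where $\omega_1\le\omega_2$ and $\|c_j\|^2=1/2$. The symmetric matrix $M_\omega$ has eigenvalue $\omega_j$ on $c_j$, and eigenvalue $(\omega_1+\omega_2)/2$ on their orthogonal complement. On $\mathcal K$, all operations act blockwise, and $\Pi$ denotes the metric projector. If $x,\lambda\in\mathcal K$ are orthogonal, then $x\circ\lambda=0$ and $M_x$ commutes with $M_\lambda$.

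*Lemma 1:* The following statements hold.

1) [13, Prop. 3.4] If $\omega\in\mathcal K$ and $\omega^2-x^2-y^2\in\mathcal K$, then $M_\omega^2\succeq M_x^2+M_y^2$ and $\omega\pm x\in\mathcal K$.
2) [14] $\|x+y-(x^2+y^2)^{1/2}\|\asymp\|x-\Pi(x-y)\|$ for all $x,y$.

As in [1], the state is $z=(\varepsilon,x,\mu,\lambda)$, where $\varepsilon$ is the smoothing parameter. Put

$$L=\nabla f(x)+A^{\mathrm T}\mu-\lambda,\qquad h=Ax-w,\qquad r=x-\Pi(x-\lambda).$$

We measure error by the KKT residual

$$R(z,w)=\|(\varepsilon,L,h,r)\|.$$

A network without smoothing is included by adding $\varepsilon^2/2$ to its merit function and taking $\varepsilon\equiv0$. Let $Z(w)=\{z:R(z,w)=0\}$. Let $x^*(w)$ be the solution of (1), and put $V(w)=f(x^*(w))$.

*Lemma 2:* The function $V$ is locally Lipschitz, and each $Z(w)$ is nonempty and convex. If $w$ and $R(z,w)$ are bounded, then so is $z$. Moreover,

$$\langle\mu-\mu',w-w'\rangle\le0\quad\text{for }z\in Z(w),\ z'\in Z(w').\tag{3}$$

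*Proof:* The optimal value $V$ is convex and finite on $\mathbb R^l$. It is therefore locally Lipschitz and subdifferentiable, so multipliers exist. They form a convex set.

Suppose that $\|z_k\|\to\infty$ with $w_k$ and $R(z_k,w_k)$ bounded. A limit of $z_k/\|z_k\|$ satisfies $\varepsilon=0$, $Qx+A^{\mathrm T}\mu=\lambda$, $Ax=0$, and $\mathcal K\ni x\perp\lambda\in\mathcal K$. Hence $x=0$ and $A^{\mathrm T}\mu\in\mathcal K$. Since $A\mathcal K=\mathbb R^l$, we get $\mu=0$ and $\lambda=0$, a contradiction.

Finally, (3) follows from

$$\langle x-x',Q(x-x')\rangle+\langle\mu-\mu',w-w'\rangle=\langle\lambda-\lambda',x-x'\rangle\le0.\qquad■$$

Define

$$N(w)=\{\mu:\ x^*(w)\circ A^{\mathrm T}\mu=0\}.$$

The kernel of $M_x$ is the orthogonal complement of the lineality space of $T_{\mathcal K}(x)$. Thus constraint nondegeneracy means $N(w)=\{0\}$, and in that case we call $w$ nondegenerate.

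*Definition 1:* A load $w^0$ is a *switching load* if $\dim N(w^0)=1$ and some $z^0\in Z(w^0)$ satisfies $x^0+\lambda^0\in\operatorname{int}\mathcal K$. Let $\nu=(0,0,\nu_\mu,\nu_\lambda)$ be a unit vector with $\nu_\mu\in N(w^0)$ and $\nu_\lambda=A^{\mathrm T}\nu_\mu$. The switching load has *vertex type* if $\nu_\lambda$ vanishes in every block where $x^0$ is nonzero. A *test load* is

$$w(t)=\bar w(\sigma(t)),\qquad\sigma(t)=\sin t,$$

where $\bar w:[-1,1]\to\mathbb R^l$ is smooth, $\bar w(0)=w^0$, and $\langle\nu_\mu,\bar w'(0)\rangle\ne0$. We orient $\nu$ so that this number is negative.

Any two points of $Z(w^0)$ differ by a multiple of $\nu$. Conversely, in each block either $\lambda^0$ is interior or $\nu_\lambda$ is a multiple of $\lambda^0$, so small moves along $\nu$ preserve the KKT conditions. Therefore

$$Z(w^0)=\{z^0+\theta\nu:\ \theta_-\le\theta\le\theta_+\},\qquad\theta_-<0<\theta_+.$$

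We use the coordinates $z=z^0+\theta\nu+y$ with $y\perp\nu$, and we put $\xi=(y,\sigma)$. The next lemma says that an accurate tracker must run along this segment quickly, and in both directions.

*Lemma 3:* For each test load there are $\theta_0,\eta_0,C>0$ with the following property. Let $z(t)$ be continuous on an interval of length $3\pi$, with $R(z(t),w(t))\le\eta\le\eta_0$. Let $-\theta_0\le\theta_1<\theta_2\le\theta_0$. Then there is a subinterval $[t_1,t_2]$ on which $\theta$ moves from $\theta_1$ to $\theta_2$ within $[\theta_1,\theta_2]$, and

$$\|\xi(t)\|\le C\eta,\qquad t_2-t_1\le C\eta.\tag{4}$$

There is another such subinterval on which $\theta$ moves from $\theta_2$ to $\theta_1$.

*Proof:* By strict complementarity, $(z,\sigma)\mapsto(\varepsilon,L,h,r)$ is smooth near $(z^0,0)$. The Jacobian of $\Pi$ at $x^0-\lambda^0$ is $D=M_{x^0+\lambda^0}^{-1}M_{x^0}$. It is symmetric, and $0\preceq D\preceq I$. A vector in the kernel of the linearized map satisfies $d\varepsilon=0$ and

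$$Q\,dx+A^{\mathrm T}d\mu=d\lambda,\qquad A\,dx=\bar w'(0)\,d\sigma,\qquad dx=D(dx-d\lambda).$$

Since $D\nu_\lambda=0$, we have $0=\langle\nu_\lambda,dx\rangle=\langle\nu_\mu,\bar w'(0)\rangle d\sigma$, so $d\sigma=0$. The third equation gives $\langle dx,d\lambda\rangle\le0$, and the first then gives $dx=0$. It follows that $D\,d\lambda=0$, that is, $d\mu\in N(w^0)$.

The kernel is thus $\mathbb R(\nu,0)$. Since the map vanishes along the segment, there are $\delta>0$ and $0<\theta_0<\min\{\theta_+,-\theta_-\}$ such that

$$\|\xi\|\le CR(z,\bar w(\sigma))\quad\text{if }|\theta|\le\theta_0,\ \|\xi\|\le\delta.\tag{5}$$

By Lemma 2, there are $\sigma_0\in(0,1/2]$ and $\eta_0>0$ such that $|\sigma|\le\sigma_0$ and $R\le\eta_0$ imply $\|\xi\|\le\delta$.

Apply (3) to $\bar w(\sigma)$ and $w^0$, divide by $|\sigma|$, and let $\sigma\to0^\pm$. This shows that the only limit point of $Z(\bar w(\sigma))$ is $z^0+\theta_\pm\nu$. After decreasing $\sigma_0$ and then $\eta_0$, we may therefore assume that $\sigma=\pm\sigma_0$ and $R\le\eta_0$ imply $\pm\theta>\theta_0$.

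An interval of length $3\pi$ contains a sweep of $\sigma$ from $-\sigma_0$ to $\sigma_0$. During this sweep, let $t_2$ be the first time that $\theta=\theta_2$, and let $t_1$ be the last earlier time that $\theta=\theta_1$. Then (5) holds on $[t_1,t_2]$. Since $|\dot\sigma|\ge1/2$ there, (4) follows. The downward sweep gives the second subinterval. ■

## III. Models and Failure of the Metric Projector Network

For a function $\psi(\varepsilon,x,\lambda)\ge0$, let

$$\Psi_\psi=\tfrac12(\varepsilon^2+\|L\|^2+\|h\|^2)+\psi.$$

The smoothed NR network [1] and the smoothed FB network [2] are (2) with $\Psi=\Psi_\psi$ and $\psi=\frac12\|\phi\|^2$, where, respectively,

$$\phi=\tfrac12\left(x+\lambda-\sqrt{(x-\lambda)^2+\varepsilon^2e}\right),\qquad\phi=x+\lambda-\sqrt{x^2+\lambda^2+\varepsilon^2e}.$$

We use the abbreviations

$$a=\nabla_x\psi,\quad b=\nabla_\lambda\psi,\quad s=\sqrt{2\Psi_\psi},\quad\Gamma=\|\nabla\Psi_\psi\|,\quad q=\langle L,QL\rangle+\langle a,b\rangle.$$

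Direct calculation gives

$$\nabla\Psi_\psi=(\varepsilon+\partial_\varepsilon\psi,\ QL+A^{\mathrm T}h+a,\ AL,\ b-L),\tag{6}$$

$$\langle(0,L,-h,a),\nabla\Psi_\psi\rangle=q.\tag{7}$$

Pairings such as (7) are the standard way to analyze stationary points of merit functions; see, for example, [15].

The NR merit function can be nonsmooth when $\varepsilon=0$. There we read (2) as a differential inclusion with the Clarke subdifferential, and $a,b,\Gamma$ refer to the selected subgradient. A locally Lipschitz semialgebraic function obeys the chain rule almost everywhere along absolutely continuous curves, with any choice of subgradient [16, Th. 5.8]. Hence both networks satisfy

$$\dot s\le-\rho\Gamma^2/s+\|\dot w\|\tag{8}$$

at almost every time with $s>0$.

*Lemma 4:* For both networks, with global constants,

$$\langle a,b\rangle\ge0,\qquad\|a\|+\|b\|\asymp\sqrt\psi,\qquad|\partial_\varepsilon\psi|\le C\sqrt\psi,\qquad s\asymp R.\tag{9}$$

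In the FB case, $\psi$ is $C^1$. For $\varepsilon\ne0$, put $\omega=(x^2+\lambda^2+\varepsilon^2e)^{1/2}$ and $v=M_\omega^{-1}\phi$. Then $\partial_\varepsilon\psi=-\varepsilon\langle e,v\rangle$, and in each block

$$a=\phi-x\circ v,\qquad b=\phi-\lambda\circ v,\qquad\phi=a+b+\phi\circ v,\tag{10}$$

$$2\langle a,b\rangle\ge\|\phi\circ v\|^2+\varepsilon^2\|v\|^2.\tag{11}$$

*Proof:* Both functions $\phi$ are globally Lipschitz in $\varepsilon$. Together with Lemma 1, this gives the last two assertions of (9). For NR, we have $(a,b)=((I-D)\phi,D\phi)$ for some symmetric $D$ with $0\preceq D\preceq I$. This gives the first two.

For FB, differentiation of $\omega^2$ yields the formulas for $a$, $b$, and $\partial_\varepsilon\psi$. The last identity in (10) follows from $x+\lambda=\omega+\phi$. Two applications of Lemma 1 give

$$\|\phi\|^2=\|\omega\circ v\|^2\ge\|x\circ v\|^2+\|\lambda\circ v\|^2+\varepsilon^2\|v\|^2.$$

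Also,

$$2\langle a,b\rangle=\|\phi\circ v\|^2+\|\omega\circ v\|^2-\|x\circ v\|^2-\|\lambda\circ v\|^2.$$

These relations imply (11) and $\|a\|,\|b\|\le2\|\phi\|$. By (10) and (11), $\|\phi\|\le2(\|a\|+\|b\|)$.

It remains to check continuous differentiability in a block where $\omega_1=0$. At $\omega=0$, it holds because the gradient is $O(\|\phi\|)$. If $\omega_2>0$, the only nonsmooth term of $\psi$ nearby is $-\omega_1\langle x+\lambda,c_1\rangle$. The factor $\omega_1$ is the square root of a smooth nonnegative function, so it is locally Lipschitz. The other factor is smooth and is at most $\omega_1$ in absolute value, by Lemma 1. The product is therefore $C^1$, with gradient $O(\omega_1)$. ■

By (8), (9), and Lemma 2, trajectories of both networks exist for all $t\ge0$ when the load is Lipschitz. The next lemma shows that a persistent residual must appear in the force balance $Ax=w$.

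*Lemma 5:* If $\psi$ satisfies (9), then $s\le C(\Gamma+\|h\|)$. Consequently, for a Lipschitz load, every trajectory of the NR or FB network satisfies

$$\limsup_{t\to\infty}R\le C\left(\limsup_{t\to\infty}\|Ax-w\|+\rho^{-1}\right).$$

*Proof:* By (7) and (9), $\alpha\|L\|^2\le q\le C\Gamma s$. By (6),

$$\|a\|+\|b\|\le C(\Gamma+\|L\|+\|h\|),\qquad|\varepsilon|\le\Gamma+C\sqrt\psi.$$

Thus $s\le C(\Gamma+\|h\|+\sqrt{\Gamma s})$, which proves the first claim. Whenever $s$ exceeds a suitable multiple of $\|h\|$, we have $\Gamma\ge cs$, and (8) becomes $\dot s\le-c\rho s+C$. This proves the second claim. ■

*Theorem 1:* Consider a test load through a switching load of vertex type. There is $c>0$ such that, for every $\rho>0$, every trajectory of the smoothed NR network satisfies

$$\max_{t\in I}R(z(t),w(t))\ge c$$

on every interval $I$ of length $3\pi$. For all sufficiently large $\rho$, every trajectory also satisfies

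$$\limsup_{t\to\infty}\|Ax(t)-w(t)\|\ge c,\qquad\limsup_{t\to\infty}\|x(t)-x^*(w(t))\|\ge c.$$

*Proof:* Near $z^0$, the function $\phi$ is smooth in $(\varepsilon^2,x,\lambda)$, so $\partial_\varepsilon\phi=O(|\varepsilon|)$. Motion along $\nu$ leaves $x$, $L$, and $h$ unchanged. It changes $\lambda$ only in blocks where $x-\lambda\in-\operatorname{int}\mathcal K^{m_i}$. In those blocks, $\phi=x$ when $\varepsilon=0$. Hence $\partial_\theta\phi=O(\varepsilon^2)$.

Suppose that $R\le\eta$ on $I$, with $\eta$ small. Apply Lemma 3 to $[-\theta_0,\theta_0]$. On $[t_1,t_2]$ we have $\|\phi\|\le C\eta$, and so

$$|\dot\theta|\le C\rho\eta\varepsilon^2,\qquad\frac{d}{dt}\varepsilon^2=-2\rho\varepsilon^2(1+O(\eta))\le-\rho\varepsilon^2.$$

Integration gives $2\theta_0\le C\eta\,\varepsilon(t_1)^2\le C\eta^3$. This bounds $\eta$ from below independently of $\rho$. The remaining claims follow from Lemma 5 and $Ax-w=A(x-x^*(w))$. ■

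## IV. The Fourth-Root Barrier and Its Sharpness

We now allow any smooth merit function. The leading force along the segment $Z(w^0)$ is quadratic in $\sigma$, so it does not reverse when the load does. It cannot help in one of the two crossings, which must then be driven by terms of third order.

*Theorem 2:* Consider any test load. Let $\Psi(z,w)$ be nonnegative and $C^4$ in a neighborhood of $(z^0,w^0)$, and let it vanish on $Z(w^0)\times\{w^0\}$ there. Then there is $c>0$ such that, for every $\rho\ge1$, every trajectory of (2) satisfies

$$\max_{t\in I}R(z(t),w(t))\ge c\rho^{-1/4}$$

on every interval $I$ of length $3\pi$. Outside that neighborhood, the trajectory need only be continuous.

*Proof:* Regard $\Psi$ as a function of $(\theta,\xi)$. It attains its minimum value zero at $\xi=0$. Taylor's formula gives

$$\nabla_\xi\Psi=B(\theta)\xi+O(\|\xi\|^2),\qquad\partial_\theta\Psi=\tfrac12\langle\xi,B'(\theta)\xi\rangle+O(\|\xi\|^3),\tag{12}$$

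where $B(\theta)=\nabla^2_{\xi\xi}\Psi(\theta,0)\succeq0$ is $C^2$. Partition $B$ according to $\xi=(y,\sigma)$:

$$B=\begin{pmatrix}P&g\\g^{\mathrm T}&g_0\end{pmatrix}.$$

Since $B\succeq0$, the vector $g$ lies in the range of $P$. With $P^+$ denoting the pseudoinverse, put

$$u=Py+g\sigma,\qquad\beta=g_0-\langle g,P^+g\rangle.$$

Then

$$\langle\xi,B\xi\rangle=\langle u,P^+u\rangle+\beta(\theta)\sigma^2.\tag{13}$$

On a small interval around zero, the set where $P(\theta)$ has its largest rank is open. On this set, $P^+$ and $\beta$ are $C^2$. Choose in it an interval $[\theta_1,\theta_2]\subset[-\theta_0,\theta_0]$ on which either $\beta'\ge0$ throughout or $\beta'\le0$ throughout.

Differentiate (13) in $\theta$ at fixed $\xi$. The derivative of the first term on the right is $O(\|u\|\|\xi\|)$. By (12), $u=\nabla_y\Psi+O(\|\xi\|^2)$. Therefore

$$\partial_\theta\Psi=\tfrac12\beta'(\theta)\sigma^2+O\left(\|\xi\|\,\|\nabla\Psi\|+\|\xi\|^3\right).\tag{14}$$

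Let $\eta=\max_IR$. We may assume that $\eta$ is smaller than a fixed constant, since $\rho\ge1$. From Lemma 3, select the upward crossing if $\beta'\ge0$, and the downward crossing otherwise. In $\dot\theta=-\rho\,\partial_\theta\Psi$, the first term of (14) does not assist the selected crossing. By (4),

$$\theta_2-\theta_1\le C\rho\eta\int_{t_1}^{t_2}\|\nabla\Psi\|\,dt+C\rho\eta^4.$$

During the crossing, $\Psi=O(\eta^2)$ and $\partial_\sigma\Psi=O(\eta)$. The energy identity gives

$$\rho\int_{t_1}^{t_2}\|\nabla\Psi\|^2dt\le\Psi\big|_{t=t_1}+\int_{t_1}^{t_2}|\partial_\sigma\Psi|\,dt\le C\eta^2.$$

By the Cauchy–Schwarz inequality and (4),

$$\theta_2-\theta_1\le C\sqrt{\rho\eta^5}+C\rho\eta^4.$$

Since $\eta\le1$, this forces $\rho\eta^4\ge c$. ■

The upper bounds need a Lyapunov function that records progress along the segment, where $s$ barely changes. We combine the augmented Lagrangian with a residual term, in the spirit of exact augmented Lagrangians [17]. Put

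$$\mathcal L=f(x)+\langle\mu,h\rangle+\tfrac12\|\Pi(\lambda-x)\|^2-\tfrac12\|\lambda\|^2,\qquad H=V(w)-\mathcal L+\psi.$$

*Lemma 6:* Let $\psi$ be $C^1$ and satisfy (9). On bounded sets, $H$ is Lipschitz in $w$ and $|H|\le Cs$. Moreover,

$$\nabla H=(0,L,-h,a)+(\partial_\varepsilon\psi,\ -2L-(r-a),\ 0,\ b+(r-a)).\tag{15}$$

*Proof:* The Lipschitz property follows from Lemma 2. Since $\Pi(\lambda-x)=\lambda-r$, we have $\nabla\mathcal L=(0,L+r,h,-r)$, which gives (15).

The vectors $\tilde x=x-r$ and $\tilde\lambda=\lambda-r$ lie in $\mathcal K$ and are orthogonal. On bounded sets,

$$\mathcal L=f(\tilde x)+O(s),\qquad A\tilde x=w+O(s),\qquad\nabla f(\tilde x)=\tilde\lambda-A^{\mathrm T}\mu+O(s).$$

Thus $f(\tilde x)\ge V(A\tilde x)\ge V(w)-Cs$. Convexity of $f$ gives

$$V(w)\ge f(\tilde x)+\langle\tilde\lambda,x^*(w)\rangle-\langle\mu,w-A\tilde x\rangle-Cs\ge f(\tilde x)-Cs.$$

Hence $|V-\mathcal L|\le Cs$. Also $\psi\le s^2/2$. ■

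For the FB network, put $\Delta=\Gamma+\sqrt q$. We establish estimates for $\varepsilon\ne0$; those not involving $v$ extend to $\varepsilon=0$ by continuity. Equations (6) and (11) imply

$$|\varepsilon|+|\partial_\varepsilon\psi|+\|L\|+\|b\|+\|\phi\circ v\|\le C\Delta.\tag{16}$$

In each block, $\langle\phi,M_\omega^{-1}\phi\rangle$ is the first component of $\phi\circ v$. Hence

$$\frac{\|\phi\|^2}{\omega_2}\le C\Delta,\qquad\frac{\langle\phi,c_1\rangle^2}{\omega_1}\le C\Delta.\tag{17}$$

Since $A^{\mathrm T}$ is injective, (6) gives $\|h\|\le C(\Delta+\|\phi\|)$. On bounded sets, it follows that

$$s^2\le C\Delta.\tag{18}$$

The only term in the second vector of (15) that (16) does not control is $r-a$.

*Lemma 7:* For the FB network, let $\Omega$ be the open set of loads having a neighborhood on which

$$\|r-a\|\le C\Delta\quad\text{whenever }s\le1.\tag{19}$$

Then $\Omega$ contains every nondegenerate load and every switching load. If all $m_i\le2$, then $\Omega=\mathbb R^l$.

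*Proof:* By (10) and (16), it suffices to bound $d=r-\phi$. Put $W=2\omega-x-\lambda$ and $U=|x-\lambda|$. Then $d=(W-U)/2$, and expansion of $W^2-U^2$ gives

$$(W+U)\circ d=\phi^2+\varepsilon^2e.$$

Since $2\omega^2-(x+\lambda)^2\in\mathcal K$, Lemma 1 shows that $W+U-(2-\sqrt2)\omega\in\mathcal K$. Also $\omega_1\ge|\varepsilon|$. Thus, in each block,

$$\|d\|\le C\left(\|\phi\|^2/\omega_1+|\varepsilon|\right).\tag{20}$$

If $m_i\le2$, the Jordan product is coordinatewise in a fixed basis. The same argument in each coordinate gives $\|d\|\le C(\|\phi\circ v\|+|\varepsilon|)\le C\Delta$. This settles all such blocks and proves the last assertion.

Now suppose that $w\notin\Omega$. There is a sequence of loads tending to $w$, and of states with $\varepsilon\ne0$ and bounded $s$, along which $\|r-a\|/\Delta\to\infty$. Since $\|r-a\|\le Cs$, we have $\Delta=o(s)$. Then (18) gives $s\to0$. Passing to a subsequence, assume that

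$$z\to\hat z\in Z(w),\qquad h/s\to\hat h,\qquad\phi/s\to\hat\phi,$$

and that $c_1\to\hat c$ in each block. By (6), (10), and (16),

$$\hat\phi=-A^{\mathrm T}\hat h,\qquad\|\hat h\|^2+\|\hat\phi\|^2=1.$$

In particular, $\hat h\ne0$. Note also that $\omega\to\hat x+\hat\lambda$. We claim that $\hat x\circ\hat\phi=0$, and check this block by block.

*Case I: $\hat x=0$.* The claim is immediate.

*Case II: $\hat x+\hat\lambda$ is interior.* Here $v/s\to M_{\hat x+\hat\lambda}^{-1}\hat\phi$. By (10), $x\circ v=b+\phi\circ v=o(s)$. The claim follows because $M_{\hat x}$ commutes with $M_{\hat x+\hat\lambda}$.

*Case III: $\hat x$ is a nonzero boundary point and $\hat\lambda=0$.* Write $v=v'+v''$, with $v'$ parallel to $c_1$ and $v''\perp c_1$. As $\omega_2$ stays away from zero, $v''=O(s)$, so $\lambda\circ v''=o(s)$. By (10) and Lemma 1,

$$\|\phi\|\le\|\lambda\circ v'\|+o(s)\le\|\omega\circ v'\|+o(s).$$

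The vector $\omega\circ v'$ is the orthogonal projection of $\phi$ onto $\mathbb Rc_1$. Thus $\hat\phi\in\mathbb R\hat c$, and $\hat x\circ\hat c=0$ proves the claim.

We have shown that $0\ne\hat h\in N(w)$, so $w$ is degenerate. Suppose that $w$ is a switching load. Then $\hat\phi$ is a nonzero multiple of $\nu_\lambda$. Consider any block with $m_i\ge3$.

If $\omega_1$ has a positive limit, the first inequality in (17) gives $\|\phi\|^2/\omega_1\le C\Delta$.

If $\omega_1\to0$, then $\langle\hat x+\hat\lambda,\hat c\rangle=0$, whereas $\langle\hat x+\lambda^0,\hat c\rangle>0$ by strict complementarity. Since $\lambda^0-\hat\lambda$ is a multiple of $\nu_\lambda$, we obtain $\langle\hat\phi,\hat c\rangle\ne0$. Hence $|\langle\phi,c_1\rangle|\ge cs\ge c\|\phi\|$ eventually. The second inequality in (17) again gives $\|\phi\|^2/\omega_1\le C\Delta$.

By (20) and (16), $\|d\|\le C\Delta$ in every block. This contradicts the choice of the sequence. ■

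*Theorem 3:* Let $w(t)$, $t\ge0$, be Lipschitz with values in a compact subset of $\Omega$. For each bounded set of initial states, there are $C$ and $\rho_0$ such that the smoothed FB network satisfies

$$R(z(t),w(t))\le C\left(\rho^{-1/4}+(\rho t)^{-1/3}\right)\quad\text{for }t>0,\ \rho\ge\rho_0.\tag{21}$$

*Proof:* Let $s_0\ge1$ bound the initial values of $s$, and work on the bounded region $s\le5s_0$. The estimate $\|r-a\|\le C\Delta$ holds throughout this region. For $s\le1$, it follows from (19) and compactness. For $s\ge1$, it follows from (18).

By (7), (15), and (16),

$$\langle\nabla H,\nabla\Psi_\psi\rangle\ge q-C\Gamma\Delta\ge q/2-C\Gamma^2.$$

Put $E=s+\gamma H$. For a small fixed $\gamma>0$, Lemma 6 gives $s/2\le E\le2s$. Decreasing $\gamma$ if necessary and using (18), we have, where $s>0$,

$$\langle\nabla E,\nabla\Psi_\psi\rangle\ge\Gamma^2/s+\gamma(q/2-C\Gamma^2)\ge c\Delta^2\ge cs^4.$$

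Since $E$ is Lipschitz in $w$, it follows that

$$\dot E\le-c\rho E^4+C\tag{22}$$

at almost every time with $E>0$.

For large $\rho$, (22) preserves the bound $E\le2s_0$. Hence $s\le4s_0$, and the trajectory never leaves the region. Whenever $c\rho E^4\ge2C$, we have $\dot E\le-c\rho E^4/2$. Therefore

$$E(t)\le\max\left\{(2C/(c\rho))^{1/4},\ (3c\rho t/2)^{-1/3}\right\},$$

which proves (21). ■

*Remark 1:* For an arbitrary bounded Lipschitz load, the inequalities $\Gamma\le Cs$, $q\le C\Gamma s$, and (18) give $\Gamma\ge cs^3$ on bounded sets. Then (8) shows that the FB network satisfies $\limsup_{t\to\infty}R\le C\rho^{-1/5}$ for large $\rho$. We have not determined whether it achieves the exponent $1/4$ outside $\Omega$.

A different merit function removes the restriction to $\Omega$. We start from the D-gap function [18],

$$\psi=J_2-J_1,\qquad J_\tau(x,\lambda)=\max_{k\in\mathcal K}\left\{\langle x,\lambda-k\rangle-\frac{\|\lambda-k\|^2}{2\tau}\right\},$$

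whose maximizers are $k_\tau=\Pi(\lambda-\tau x)$. With $\kappa=2+7/\alpha$, define

$$\Psi^\star=\Psi_\psi\exp(\psi-\mathcal L+\kappa\Psi_\psi).\tag{23}$$

This function is explicit in the data and in the two projections $k_1$ and $k_2$.

*Theorem 4:* The function $\Psi^\star$ is nonnegative and $C^1$, vanishes exactly where $R=0$, and is analytic near every strictly complementary KKT point. For every bounded Lipschitz load and every bounded set of initial states, its network (2) satisfies (21) for suitable $C$ and $\rho_0$.

*Proof:* Put $r_\tau=(\lambda-k_\tau)/\tau$, so that $r_1=r$. The function $J_\tau$ is $C^1$, with $\nabla_xJ_\tau=\tau r_\tau$ and $\nabla_\lambda J_\tau=x-r_\tau$. Thus

$$a=k_1-k_2,\qquad b=r_1-r_2,\qquad r_2=a+b,\qquad r=a+2b.$$

The vector $r_\tau-x$ is normal to $\mathcal K$ at $k_\tau$. Monotonicity of the normal cone gives $\langle a,b\rangle\ge0$. Testing $J_2$ at $k_1$ and $J_1$ at $k_2$ yields

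$$\tfrac14\|r\|^2\le\psi\le\|r_2\|^2\le\|r\|^2.$$

So (9) holds, and $\Psi^\star$ has the stated zeros. At a strictly complementary point, $\lambda-\tau x$ has no zero spectral value, which gives analyticity.

Write $G_x$ and $G_\lambda$ for the corresponding components of (6). Substitute $r-a=2b$ and $b=L+G_\lambda$ in (15). By (7),

$$\begin{aligned}\langle\nabla H,\nabla\Psi_\psi\rangle&=q-\langle4L+2G_\lambda,G_x\rangle+3\langle L+G_\lambda,G_\lambda\rangle\\&\ge\alpha\|L\|^2-5\|L\|\Gamma-\Gamma^2\ge-(\kappa-1)\Gamma^2.\end{aligned}$$

Consequently, $H_1=H+\kappa\Psi_\psi$ satisfies

$$\langle\nabla H_1,\nabla\Psi_\psi\rangle\ge\Gamma^2.\tag{24}$$

In particular, $\Gamma\le\|\nabla H_1\|$. Since $\nabla_\mu H_1=-h+\kappa\nabla_\mu\Psi_\psi$, we also have $\|h\|\le C\|\nabla H_1\|$. Lemma 5 now gives $\|\nabla H_1\|\ge cs$.

On the region $s\le5s_0$, choose $\gamma>0$ so that $E=s+\gamma H_1$ lies between $s/2$ and $2s$. We have

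$$\nabla\Psi^\star=\chi\,(\nabla\Psi_\psi+\Psi_\psi\nabla H_1),$$

where the exponential factor $\chi$ in (23) is bounded below by a positive constant. By (24),

$$\langle\nabla E,\nabla\Psi^\star\rangle\ge\chi\gamma\Psi_\psi\|\nabla H_1\|^2\ge cs^4.$$

Thus (22) holds, and the proof ends as for Theorem 3. ■

*Remark 2:* The smoothness assumption in Theorem 2 cannot be dropped. With $E$ as in the last proof, $\Psi=E^2/2$ is nonnegative, is $C^1$ in $z$, and vanishes at KKT points. By (24),

$$\langle\nabla E,\nabla\Psi\rangle=E\|\nabla E\|^2\ge\gamma^2E\|\nabla H_1\|^2\ge cs^3.$$

The same comparison argument gives $\limsup_{t\to\infty}R\le C\rho^{-1/3}$. This function involves the optimal value $V(w)$, so it is not a practical design.

## V. A Grasping Example

### A. Test Problem

We take the hand of [1, Example 7] and [4], with a load different from the one simulated there. The problem is to minimize $\frac12\|y\|^2$ subject to $Gy=w$ and $\|(y_{i1},y_{i2})\|\le0.6\,y_{i3}$ for $i=1,2,3$, where

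$$G=\begin{pmatrix}0&1&0&0&0&-1&1&0&0\\0&0&-1&0&-1&0&0&0&1\\-1&0&0&-1&0&0&0&-1&0\\-1&0&0&-0.5&0&0&0&1&0\\0&0&0&1&0&0&0&0&0\\0&-1&0&0&-1&0.5&1&0&0\end{pmatrix}.$$

In this section, $y$ denotes the contact forces. The substitution $x_i=(0.6\,y_{i3},y_{i1},y_{i2})$ gives the form (1). In force coordinates, the cone multiplier is $\ell=y+G^{\mathrm T}\mu$, and its constraints read $0.6\|(\ell_{i1},\ell_{i2})\|\le\ell_{i3}$.

The matrix $G$ has rank six. Its kernel contains $(0,3,6;\,0,0,4;\,1,0,6)$, which is interior to all three friction cones. Hence $A\mathcal K=\mathbb R^6$.

*Example 1:* Let

$$w^0=(-12,-20,0,0,0,11.5),$$

$$y^0=(0,-11,20;\ 0,0,1;\ 0,0,0),\qquad\mu^0=(-9,20,0,0,0,-20).$$

Then $Gy^0=w^0$ and

$$\ell^0=y^0+G^{\mathrm T}\mu^0=(0,0,0;\ 0,0,0;\ -29,0,20).$$

The first two forces are interior, since $11<12$ and $0<0.6$. The third finger is idle, and its multiplier is interior, since $17.4<20$. This is therefore a strictly complementary KKT point.

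The space $N(w^0)$ consists of the vectors orthogonal to the first six columns of $G$. It is spanned by $(0,0,2,-2,1,0)$. Thus $w^0$ is a switching load of vertex type. For every $\delta>0$, adding an oscillating vertical force gives the test load

$$w(t)=w^0+(0,0,\delta\sin t,0,0,0).\tag{25}$$

A small perturbation of this load cannot avoid the difficulty. Let $G_{12}$ consist of the first six columns of $G$. For every $\mu$ near $\mu^0$, the same construction gives a switching load $-G_{12}G_{12}^{\mathrm T}\mu$ of vertex type. Since $G_{12}$ has rank five, these loads fill a relatively open piece of a hyperplane, which (25) crosses transversally.

### B. Comparison of the Networks

The merit functions of the gradient networks in [1]–[3] are analytic near strictly complementary points, so Theorem 2 covers all of them. Table I lists the consequences for (25). Its lower bounds hold for every $\delta>0$ and every initial state. Its upper bounds hold for large $\rho$ and initial states in a fixed bounded set, and the FB upper bound also requires small $\delta$.

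**TABLE I. Proved steady-state residuals for the load (25)**

| Network | $\limsup_{t\to\infty}R$ | Source |
|---|---|---|
| Smoothed NR [1] | $\ge c$ at every gain | Theorem 1 |
| Discrete-type FB and NR [3] | $\ge c\rho^{-1/4}$ | Theorem 2 |
| Any merit function that is $C^4$ near $(z^0,w^0)$ | $\ge c\rho^{-1/4}$ | Theorem 2 |
| Smoothed FB [2] | $\asymp\rho^{-1/4}$ | Theorems 2 and 3 |
| Merit function (23) | $\asymp\rho^{-1/4}$ | Theorems 2 and 4 |

By Lemma 5, the entries for the smoothed NR and FB networks also hold, for large $\rho$, for the unbalanced wrench $\|Gy-w\|$. The projection-based network of [2] is not of the form (2) and is not covered by these bounds.

## VI. Conclusion

For problem (1), a one-dimensional failure of nondegeneracy limits every smooth merit-function network to a peak residual of order at least $\rho^{-1/4}$ when the load oscillates across it. The smoothed FB network reaches this limit near every switching load, and the network built from (23) reaches it for all bounded Lipschitz loads. At switching loads of vertex type, the smoothed NR network loses track at every gain. On such loads, the ranking of the NR and FB networks suggested by the static simulations in [1] is reversed. The exact exponent of the FB network for arbitrary loads over nonpolyhedral cones remains open.
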